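# Deciding When Safety Relations Suffice for Temporal Hyperproperties of Finite-State Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coinductive proofs of temporal hyperproperties establish safety relations between traces. To use them for a trace relation $\psi$ that involves liveness, one can look for a safety relation contained in $\psi$ for which the property still holds. Such a *safety strengthening* need not exist, and the candidates include noncomputable relations. We show that its existence is decidable for every quantifier prefix, every $\omega$-regular $\psi$, and all finite-state systems, with or without fairness. In this setting, if any safety relation works, then so does one obtained by bounding the liveness obligations of $\psi$ with counters. The proof yields a quantifier elimination theorem: existential quantification over the safety subsets of an $\omega$-regular relation, used positively, preserves $\omega$-regularity. When one outermost universal quantifier ranges over an arbitrary finitely branching system and the other systems are finite, a parity game characterizes the existence of a strengthening. We apply these results to decide the existence of coinductive $\forall\exists$ proofs with prophecies, and of stutter-free refinement mappings with auxiliary variables, between finite systems.

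## 1 Introduction

Temporal hyperproperties, such as those of HyperLTL [11], quantify over traces of reactive systems and constrain the chosen traces by a relation $\psi$. Correnson and Finkbeiner [15] introduced HyCo, a coinductive proof system for properties $\forall^*\exists^*\psi$ in which $\psi$ is a safety relation. HyCo accepts any safety relation definable in the proof assistant. This suggests a way to handle liveness too: find a safety relation $K\subseteq\psi$, prove the property for $K$, and conclude by monotonicity. We call $K$ a *safety strengthening*.

For universal properties of finite systems without fairness, this always works. It is enough to bound how often each obligation may be postponed [10]. Quantifier alternation changes the picture. On a system that produces all traces over $\{a,\bar a\}$, both of the following properties hold:

$$\forall\tau_1\exists\tau_2\ \Box\Diamond(a_2\leftrightarrow\bigcirc a_1)\qquad\qquad\forall\tau_1\exists\tau_2\ (a_2\leftrightarrow\Diamond a_1)$$

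The first, taken from [5], has the strengthening $\Box(a_2\leftrightarrow\bigcirc a_1)$. The second has none. Every witness for $\bar a^na^\omega$ starts with $a$, so a safety relation containing such witnesses for all $n$ also pairs $\bar a^\omega$ with a trace starting with $a$. Some true properties are therefore out of reach of strengthening, however powerful the rules for safety relations may be.

Which ones? The difficulty is that the unknown is an arbitrary closed set of traces. For example, $\Diamond\Box\neg a$ contains the safety property "if the first $a$ is at position $n$, then $a$ occurs at most $n$ times". No counter bound subsumes this property, and nesting such announcements produces ever larger safety subsets. Ruling out counter bounds does not obviously rule out these candidates.

We answer the question for finite-state systems. Throughout, event alphabets are finite and $\psi$ is $\omega$-regular. Our contributions are the following.

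1. For every quantifier prefix over fair finite systems, a safety strengthening exists if and only if a counter bound is one, and this is decidable (Theorem 3.1). Decidability of the counter question alone follows from the theory of cost functions [13, 20]. The equivalence with arbitrary safety relations is what is new.

2. The quantifier "there is a safety relation $K\subseteq\psi$" can be eliminated from any formula over $\omega$-regular predicates in which $K$ occurs positively (Theorem 3.2). The corresponding statement for counter bounds is false.

3. If one outermost universal quantifier ranges over a finitely branching, possibly infinite system, counters no longer suffice. A parity game still characterizes the existence of a strengthening. This gives decidability for pushdown systems without silent steps (Theorem 6.1).

4. For $\forall\exists$ properties of finite systems without fairness, provability in HyCo with strengthening and arbitrary prophecies is PSPACE-complete when $\psi$ is given by a deterministic parity automaton. We also decide when a stutter-free form of the Abadi–Lamport method proves refinement between fair finite systems (Section 7).

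## 2 Preliminaries

### 2.1 Traces and Safety Relations

Alphabets are finite and nonempty. We write $\tau[t..t')$ for the factor of $\tau$ at positions $t,\dots,t'-1$. Tuples of words of equal length are identified with words over the product alphabet. A *safety relation* is a closed subset of the compact space $\Sigma^\omega$.

We use König's lemma, Ramsey's theorem, and the effective equivalence of monadic second-order logic on $\omega$-words, Büchi automata and deterministic parity automata [24].

### 2.2 Labeled Transition Systems

As in [15], a labeled transition system (LTS) has an initial state, and $s\overset{a}{\rightsquigarrow}s'$ denotes silent steps followed by a step emitting $a$. A *run* is an infinite sequence of these transitions from the initial state. Its events form a *trace*.

An LTS is *finitely branching* if every state has finitely many $\rightsquigarrow$-transitions. Its set of traces is then closed. A *fair finite system* is a finite LTS with an $\omega$-regular set of fair runs. Its traces are those of the fair runs, and they form an $\omega$-regular language.

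### 2.3 Temporal Hyperproperties

*Positive formulas* are given by

$$\Phi::=R(\tau_1,\dots,\tau_m)\mid X(\tau_1,\dots,\tau_n)\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\exists\tau\,\Phi\mid\forall\tau\,\Phi$$

Here $R$ is any $\omega$-regular relation, $X$ is a fixed relation symbol, and each variable ranges over all infinite words over its alphabet. We write $\Phi(x,K)$ if $\Phi$ holds with free variables $x$ and with $X$ interpreted by $K$. This is monotone in $K$.

Every prefix $Q_1\tau_1\cdots Q_n\tau_n$ over fair finite systems, applied to $X(\tau_1,\dots,\tau_n)$, is a positive sentence, because trace sets and their complements are $\omega$-regular. Interpreting $X$ by an LTL relation gives all of HyperLTL.

**Definition 2.1.** A *safety strengthening* of $\psi$ for a sentence $\Phi$ is a safety relation $K\subseteq\psi$ such that $\Phi(K)$ holds.

### 2.4 Priorities and Counters

An infinite sequence of *priorities* from $\{0,\dots,d\}$ is *good* if the largest priority occurring infinitely often is even. The *value* of a finite or infinite sequence is the supremum, over its finite factors whose largest priority $p$ is odd, of the number of occurrences of $p$ in the factor. Infinite sequences of finite value are good. We apply these terms to paths whose edges carry priorities.

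Fix a deterministic parity automaton $\mathcal D$ for $\psi$, with priorities on edges. The *counter bound* $\psi^{\le k}$ is the set of words whose run in $\mathcal D$ has value at most $k$. It is an $\omega$-regular safety relation contained in $\psi$.

## 3 Safety Strengthenings, Effectively

### 3.1 Counters Suffice

**Theorem 3.1.** *Let $\Phi$ be a positive sentence and $\psi$ an $\omega$-regular relation. Then $\psi$ has a safety strengthening for $\Phi$ if and only if $\Phi(\psi^{\le k})$ holds for some $k$. It is decidable whether this is the case, and the least such $k$ is computable.*

**Theorem 3.2 (Elimination of the safety quantifier).** *Let $\Phi$ be a positive formula and $\psi$ an $\omega$-regular relation. The following set is effectively $\omega$-regular:*

$$\{x\mid\Phi(x,K)\text{ holds for some safety relation }K\subseteq\psi\}$$

In Theorem 3.2, $K$ may depend on $x$, and counters do not suffice. For $\Phi=X(\tau)$ and $\psi=\Box\Diamond a$, the set is $\psi$ itself. Counter bounds give only the nonregular set of traces with bounded gaps between occurrences of $a$.

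We prove both theorems by a single translation of $\Phi$ into an automaton. The translation is correct for arbitrary safety relations and for counter bounds at the same time.

### 3.2 Budgets

A *budget* is a nonempty closed set $\beta\subseteq\{0,\dots,d\}^\omega$ of good sequences, for some $d$. It is *bounded* if the values of its members have a common finite bound. Budgets and bounded budgets are closed under finite unions. A finite word $w$ *fits $\beta$ at $t$* if $w=\gamma[t..t+|w|)$ for some $\gamma\in\beta$. When constructing a budget, we add $0^\omega$ if necessary to make it nonempty.

**Lemma 3.3.** *A budget is bounded if and only if it is contained in an $\omega$-regular budget.*

*Proof.* The sequences of value at most $k$ form an $\omega$-regular budget. Conversely, take a Büchi automaton for an $\omega$-regular budget and delete the states that lie on no accepting run. Say $n$ states remain. Since the budget is closed, every infinite run reads a member of it.

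Suppose a factor with odd largest priority $p$ contains more than $n$ occurrences of $p$. Two of them are read from the same state. Repeating the cycle between them produces a member that is not good, a contradiction. ∎

Let $\beta^+$ be the closure of the set of sequences

$$0^t\,w_0w_1\cdots w_m\,0^\omega$$

in which each $w_i$ fits $\beta$ at its own position, and each *middle piece* $w_1,\dots,w_{m-1}$ is nonempty with even largest priority.

**Lemma 3.4 (Gluing).** *The set $\beta^+$ is a budget containing $\beta$. It is bounded if $\beta$ is.*

*Proof.* Every member of $\beta$ is the limit of its prefixes padded with zeros, so $\beta\subseteq\beta^+$.

Let $\gamma$ be a limit of sequences of the displayed form. Passing to a subsequence, assume that their sets of cut positions, including $0$, converge to a set $C$.

If $C$ is infinite, then every piece of $\gamma$ between consecutive cuts, except possibly the first two, is a middle piece of some approximating sequence. These pieces have even largest priority, so $\gamma$ is good.

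Otherwise let $t=\max C$. Every word $\gamma[t..t+\ell)$ consists of zeros or fits $\beta$ at $t$. By compactness, $\gamma$ agrees from $t$ on with $0^\omega$ or with a member of $\beta$. Again $\gamma$ is good.

Finally, consider a factor of a displayed sequence whose largest priority $p$ is odd. A middle piece lying wholly inside it contains no $p$. So at most two pieces contribute occurrences of $p$, and the bound on values at most doubles. ∎

Write $\beta^{(n)}$ for the $n$-fold iterate of this operation. We will use three consequences of the definition.

* **(G1)** If $w$ fits $\beta$ at $t$, then $0^tw0^\omega\in\beta^+$.
* **(G2)** A concatenation of at most $n$ adjacent words that fit $\beta$ fits $\beta^{(n)}$.
* **(G3)** An infinite concatenation $w_0w_1\cdots$ of nonempty words that fit $\beta$ lies in $\beta^+$ if every $w_i$ with $i\ge1$ has even largest priority.

### 3.3 Graded Sets and Automata

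A *graded set* $L$ assigns to each budget $\beta$ a set $L[\beta]\subseteq\Sigma^\omega$, monotonically. We write $L\preceq L'$ if for every $\beta$ there is $\beta'$ with $L[\beta]\subseteq L'[\beta']$, and $\beta'$ can be chosen bounded whenever $\beta$ is bounded. By Lemma 3.3, the second requirement holds if $\beta'$ can be chosen $\omega$-regular whenever $\beta$ is.

We write $L\approx L'$ if $L\preceq L'\preceq L$. Unions, intersections, letter-to-letter preimages and both quantifiers act on graded sets pointwise, and they respect $\approx$.

An *automaton* $A$ has finitely many states, some of them initial, and finitely many edges. Each edge has a letter and a priority, and may be *marked*. Let $A[\beta]$ be the set of words having a run with infinitely many marked edges and with priority sequence in $\beta$. We call $A$ *safe* if all its edges are marked. Parity automata are regarded as safe automata.

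A graded set is *recognizable* if it is $\approx$ to an automaton, and *safely recognizable* if that automaton can be chosen safe. All our constructions of automata are effective.

Consider now a finite graph with initial vertices and with priorities on its edges. A *slice* is a set of its edges. A *thread* of a slice word $\delta_0\delta_1\cdots$ is a finite or infinite path $e_0e_1\cdots$ from an initial vertex with $e_i\in\delta_i$. Let $\mathit{Thr}[\beta]$ be the set of slice words all of whose finite threads fit $\beta$ at $0$.

The slice words all of whose infinite threads are good form an $\omega$-regular language. The *monitor* $\mathcal P$ is a complete deterministic parity automaton for it. By a product with the subset construction, we assume that its state after $i$ slices determines the set of endpoints of threads of length $i$.

**Lemma 3.5.** $\mathit{Thr}\approx\mathcal P$.

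*Proof.* The set $\mathit{Thr}[\beta]$ is closed. The infinite threads of its members have priority sequences in $\beta$, so its members are accepted by $\mathcal P$. The priority sequences of their runs in $\mathcal P$ thus form a budget $\beta'$ with $\mathit{Thr}[\beta]\subseteq\mathcal P[\beta']$.

Conversely, let $\beta'$ consist of the priority sequences of all threads of members of $\mathcal P[\beta]$, the finite ones padded with zeros. These sequences are good. Since $\mathcal P[\beta]$ is compact, every sequence of such threads has a subsequence that is constant or converges to an infinite thread of a member. Hence $\beta'$ is closed, and $\mathcal P[\beta]\subseteq\mathit{Thr}[\beta']$.

In both directions, $\beta'$ is $\omega$-regular if $\beta$ is. ∎

**Lemma 3.6.** *Recognizable graded sets include the constant $\omega$-regular sets. They are closed under unions, intersections, letter-to-letter preimages and existential quantification. The same holds for safely recognizable sets, with closed $\omega$-regular sets as constants.*

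*Proof.* For a constant, take a Büchi automaton and give every edge priority $0$. If the constant is closed, we can trim the automaton and mark all edges. Unions, preimages and projections are as usual. To intersect a safe automaton with a constant, take the product, with priorities from the former and marks from the latter.

For a general intersection, $x\in A_1[\beta]\cap A_2[\beta]$ holds if and only if there are edge sequences $\rho_1,\rho_2$ satisfying two conditions. First, each $\rho_i$ is a run of $A_i$ on $x$ with infinitely many marked edges. This is a constant, and it is closed if both automata are safe. Second, both priority sequences lie in $\beta$. This is a preimage of $\mathit{Thr}$ for the graph with two initial vertices and a loop of every priority at each. Lemma 3.5 and the preceding cases finish the proof. ∎

The remaining operation is the hard one. We treat it in Sections 4 and 5.

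**Proposition 3.7.** *If $L$ is a recognizable graded set over $\Sigma\times Y$, then $\forall y\,L$ is a recognizable graded set over $\Sigma$.*

### 3.4 Proof of Theorems 3.1 and 3.2

Each $\mathcal D[\beta]$ is a safety relation contained in $\psi$. Every safety relation $K\subseteq\psi$ is contained in some $\mathcal D[\beta]$: let $\beta$ consist of the priority sequences of the runs on $K$.

By Lemma 3.6, Proposition 3.7 and induction on $\Phi$, we compute an automaton $A_\Phi$ with

$$\big(\beta\mapsto\{x\mid\Phi(x,\mathcal D[\beta])\}\big)\ \approx\ A_\Phi.\tag{1}$$

So $\Phi(x,K)$ holds for some safety relation $K\subseteq\psi$ if and only if $x\in A_\Phi[\beta]$ for some $\beta$. A single good sequence forms a budget. The latter condition therefore says that $A_\Phi$ has a good run on $x$ with infinitely many marked edges. This is an $\omega$-regular condition, which proves Theorem 3.2.

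If $\Phi$ is a sentence, the alphabet of $A_\Phi$ is a singleton, and the existence of such a run is decidable. If there is one, there is an ultimately periodic one. By Lemma 3.3, its priority sequence forms a bounded budget. Then (1) gives $\Phi(\mathcal D[\beta'])$ for a bounded $\beta'$, and hence $\Phi(\psi^{\le k})$ for some $k$. The converse is immediate. Each statement $\Phi(\psi^{\le k})$ is decidable, so the least $k$ can be found by search. ∎

## 4 Universal Quantification over Safe Automata

### 4.1 Keeping One Run per State

Fix a finite graph with priorities on its edges, and call its vertices *states*. Let $T$ be a forest whose nodes have finite depth. A *network* over $T$ has a finite *layer* $V_u$ of vertices for each node $u$. Each vertex has a *type*, which is a state. Each edge leads from a layer $V_u$ to the layer of a child of $u$, and is labeled by an edge of the graph between the two types.

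A network is *good* if all its infinite paths are good. Its *value* is the supremum of the values of its paths, and its *width* is the supremum of the sizes of its layers. The *quotient* $\overline N$ merges all vertices of type $q$ in layer $u$ into one vertex $(u,q)$, and merges parallel edges with equal labels.

Our main example is the network $N(A,\beta)$ over the tree of finite words. Its layer $u$ consists of the finite runs of $A$ on $u$ that fit $\beta$ at $0$. The type of a run is its last state, and edges extend runs by one step. This network is good, and it has finite value if $\beta$ is bounded.

The quotient of a good network need not be good. However, it has two useful good subnetworks.

**Lemma 4.1 (Selection).** *Let $N$ be a good network.*

1. *One can pick a representative in $N$ for every vertex of $\overline N$ so that the images of the representatives' outgoing edges form a good subnetwork of $\overline N$.*
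2. *Suppose every vertex of $N$ outside the root layers has an incoming edge. Then one can pick one incoming edge for every vertex of $\overline N$ outside the root layers so that these edges form a good subnetwork.*

*If $N$ has finite value, so do these subnetworks.*

*Proof.* For odd $p$, write $v\succ_pv'$ if some path from $v$ to $v'$ has largest priority $p$. Since $N$ is good, this relation is well-founded. Let $\mu_p(v)$ be the ordinal rank of $v$. Along an edge of priority $r\le p$, the rank $\mu_p$ does not increase, and it decreases if $r=p$.

List the ranks in a tuple $\mu(v)$ by decreasing $p$, and order tuples lexicographically. Then $\mu$ has the following property:

> $(*)$ For every odd $p$, along an edge of priority $r\le p$, the tuple truncated after component $p$ does not increase. It decreases if $r=p$.

Any network with a labeling satisfying $(*)$ is good. Otherwise some infinite path would give an infinite descent of truncated tuples. Note also that truncation preserves the weak lexicographic order.

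For (1), pick a vertex with least $\mu$ in each class, and label the class with this tuple. The image of an outgoing edge of a representative has the same source label as that edge, and a target label that is no larger. So $(*)$ holds.

For (2), label each class with its largest $\mu$, which exists because layers are finite. Pick the image of an edge entering a vertex that attains this maximum. It has the same target label as that edge, and a source label that is no smaller. So $(*)$ holds again.

If $N$ has value at most $k$, all ranks are at most $k$. By $(*)$, the subnetworks have value at most $(k+1)^c$, where $c$ is the number of odd priorities. ∎

### 4.2 Eliminating the Quantifier

We use the two selections in turn. The second reduces the runs on a given word to one per state. The first reduces the prefixes of the quantified trace to one per monitor state.

**Proposition 4.2.** *If $A$ is a safe automaton over $\Sigma\times Y$, then $\forall y\,A$ is safely recognizable.*

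*Proof.* Let $Q$ be the state set of $A$. Let $\mathcal P$ be the monitor for slices of $A$, with state set $M$, initial state $m_0$ and transition function $m\cdot\delta$.

A *table* for $a\in\Sigma$ assigns to each $(m,b)\in M\times Y$ a slice of edges reading $(a,b)$. Given a word $\theta$ of tables for the letters of $x$, and given $y\in Y^\omega$, define a slice word $\delta(\theta,y)$ by

$$\delta_i=\theta_i(m_i,y_i),\qquad m_{i+1}=m_i\cdot\delta_i.$$

Let $L[\beta]$ be the set of words $x$ that have a table word $\theta$ such that, for every $y$,

* (a) $\delta(\theta,y)$ has threads of every finite length, and
* (b) $\delta(\theta,y)\in\mathit{Thr}[\beta]$.

*$L$ is safely recognizable.* That (a) holds for every $y$ is a closed $\omega$-regular condition on $(x,\theta)$. For (b), turn a table $\theta_i$ into a slice on the vertex set $M\times Q$. For all $m,b$ and every edge from $q$ to $q'$ in $\theta_i(m,b)$, include an edge of the same priority from $(m,q)$ to $(m\cdot\theta_i(m,b),q')$. The initial vertices pair $m_0$ with an initial state of $A$.

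The threads of the resulting word have exactly the priority sequences of the threads of all the words $\delta(\theta,y)$. So (b), for every $y$, is a preimage of $\mathit{Thr}$ for this larger graph. Lemmas 3.5 and 3.6 now apply.

*$L\preceq\forall y\,A$.* By (a) and König's lemma, $\delta(\theta,y)$ has an infinite thread. It is a run of $A$ on $(x,y)$, and by (b) its priority sequence lies in $\beta$.

*$\forall y\,A\preceq L$.* Fix $\beta$ and apply Lemma 4.1(2) to $N(A,\beta)$. For a nonempty finite word $(u,v)$, let $\sigma(u,v)$ be the set of labels of the selected edges entering layer $(u,v)$. Let $\sigma(x,y)$ be the word of these slices along an infinite word $(x,y)$. Its threads are the selected paths along $(x,y)$ from the root layer. Hence $\mathcal P$ accepts $\sigma(x,y)$ for every $(x,y)$. If $(x,y)\in A[\beta]$, all layers along $(x,y)$ are nonempty, so $\sigma(x,y)$ has threads of every length.

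Define a second network $N'$ over $\Sigma^*$. Its layer $u$ is $Y^{|u|}$. The type $m$ of a vertex $v$ is the state of $\mathcal P$ after reading the slices along $(u,v)$. For all $a,b$, there is an edge from $v$ in layer $u$ to $vb$ in layer $ua$. It is labeled $(m,b,\sigma(ua,vb))$ and has the priority of the corresponding transition of $\mathcal P$. The network $N'$ is good.

Lemma 4.1(1) gives representatives $v_{u,m}$. Given $x$, put $u=x[0..i)$ and

$$\theta_i(m,b)=\sigma(ux_i,\ v_{u,m}b).$$

If type $m$ does not occur in layer $u$, use the empty slice.

For every $y$, induction on $i$ shows that the run of $\mathcal P$ on $\delta(\theta,y)$ follows a path of the selected subnetwork of $\overline{N'}$ from its root. By König's lemma, the priority sequences of all such infinite paths form a budget $\beta_1$. Lemma 3.5 gives $\beta_2$ with $\mathcal P[\beta_1]\subseteq\mathit{Thr}[\beta_2]$. So (b) holds for $\beta_2$, which does not depend on $x$.

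Now suppose $(x,y)\in A[\beta]$ for all $y$. Each state $m_i$ reached on $\delta(\theta,y)$ is the type of some $v$ in layer $x[0..i)$. The slices along $(x[0..i),v)$ have a thread of length $i$, so $m_i$ records a nonempty set of endpoints. This proves (a), and hence $x\in L[\beta_2]$.

Finally, suppose $\beta$ is bounded. The first selected subnetwork has finite value. By Lemma 3.5, so does $N'$. Lemma 4.1 then shows that $\beta_1$ is bounded, so $\beta_2$ can be chosen bounded. ∎

## 5 From Safe Automata to Fairness

The selections of Section 4 may discard every run with infinitely many marked edges. We therefore express acceptance through finite factors, to which Proposition 4.2 applies.

### 5.1 Profiles

Fix an automaton $A$ over $\Sigma\times Y$. The *summary* of a nonempty finite path records its first state, its last state, its largest priority, and whether it contains a marked edge. For a word $w$ and $t<t'$, the *profile* $P_\beta(w,t,t')$ is the set of summaries of paths that read $w[t..t')$ and fit $\beta$ at $t$. It depends only on $\beta$, $t$ and this factor.

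A pair $(P_0,P_1)$ of sets of summaries is *accepting* if there is an infinite sequence of summaries with these properties:

* the first belongs to $P_0$ and starts in an initial state, and all others belong to $P_1$;
* each starts in the state where the preceding one ends;
* infinitely many are marked, and their priorities form a good sequence.

Acceptance is decidable and is preserved by enlarging $P_0$ and $P_1$. An accepting pair has an ultimately periodic witness with a nonempty stem. There are finitely many pairs, so we fix a bound $n$ on the lengths of the stems and periods of such witnesses.

Let $L[\beta]$ be the set of $x\in\Sigma^\omega$ for which there is an infinite $H\subseteq\mathbb N\setminus\{0\}$ such that the pair

$$\big(P_\beta((x,y),0,h),\ P_\beta((x,y),h,h')\big)\tag{2}$$

is accepting for all $y$ and all $h<h'$ in $H$.

**Lemma 5.1.** $\forall y\,A\approx L$.

*Proof.* Suppose $(x,y)\in A[\beta]$ for all $y$. Color each pair $0<h<h'$ by the two sets

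$$\{P_\beta((x,y),0,h)\mid y\in Y^\omega\}\quad\text{and}\quad\{P_\beta((x,y),h,h')\mid y\in Y^\omega\}.$$

Ramsey's theorem gives an infinite homogeneous set $H=\{h_0<h_1<\cdots\}$. Let $(P_0,P_1)$ be any pair of the form (2) with $h,h'\in H$. By homogeneity, we can choose $y'$ interval by interval so that $(x,y')$ has profile $P_0$ on $[0,h_0)$ and profile $P_1$ on every $[h_i,h_{i+1})$. Take a run witnessing $(x,y')\in A[\beta]$ and cut it at $H$. Its summaries show that $(P_0,P_1)$ is accepting. Thus $x\in L[\beta]$.

Conversely, let $H$ witness $x\in L[\beta]$, and fix $y$. By Ramsey's theorem, shrink $H$ so that (2) is a constant pair $(P_0,P_1)$. Realize the summaries of its ultimately periodic witness by paths that fit $\beta$ on the consecutive intervals determined by $H$. Together they form a run on $(x,y)$ with infinitely many marked edges.

By (G2), the stem and each repetition of the period fit $\beta^{(n)}$. Each repetition has even largest priority. By (G3), $(x,y)\in A[\beta^{(n+1)}]$. This budget depends on neither $x$ nor $y$, and it is bounded if $\beta$ is. ∎

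### 5.2 Proof of Proposition 3.7

It remains to show that $L$ is recognizable. Encode $H$ by its characteristic word. Say that $z\in\{0,1,2\}^\omega$ *selects* $(h,h')$ if $0<h<h'$, both lie in $H$, and $z$ starts with $0^h1^{h'-h}2$. The set $Z$ of tuples $(x,y,H,z)$ in which $z$ selects no pair is closed and $\omega$-regular.

For $j\in\{0,1\}$ and a summary $s$, construct a safe automaton $B_{j,s}$ as follows. On the first block of $j$'s in $z$, it simulates a path of $A$ with the same priorities. When the block ends, it checks that the path has summary $s$. Elsewhere it uses priority $0$. By Lemma 3.6, the graded set

$$C=Z\ \cup\bigcup_{(P_0,P_1)\text{ accepting}}\ \bigcap_{j\in\{0,1\}}\ \bigcap_{s\in P_j}B_{j,s}$$

is safely recognizable.

Suppose $z$ selects $(h,h')$. If the tuple lies in $C[\beta]$, then (2) is accepting. If (2) is accepting, then the tuple lies in $C[\beta^+]$ by (G1). Therefore

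$$L\ \approx\ \exists H\,\big(H\subseteq\mathbb N\setminus\{0\}\text{ is infinite}\ \wedge\ \forall y\,\forall z\,C\big).$$

The right-hand side is recognizable by Proposition 4.2 and Lemma 3.6. ∎

## 6 From Finite to Infinite-State Systems

Consider a pushdown system that repeatedly pushes a nondeterministically chosen positive number of symbols, emitting $a$ each time, and then pops them all, emitting $b$ each time. It may also push forever. Its trace set is a safety strengthening of $\Box\Diamond a$ for a single universal quantifier, but no counter bound is one. So Theorem 3.1 fails for infinite-state systems. We show that a game characterization survives.

### 6.1 The Strengthening Game

**Theorem 6.1.** *Let $\Phi$ be a positive formula with one free variable $\tau$ over $\Sigma$, and let $\psi$ be $\omega$-regular. One can compute a finite alphabet $\Gamma$ and an $\omega$-regular set $\mathit{Win}\subseteq(\Sigma\times\Gamma)^\omega$ such that the following are equivalent for every finitely branching LTS $\mathit{TS}$ with events in $\Sigma$.*

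1. *The relation $\psi$ has a safety strengthening for $\forall\tau\in\mathit{Traces}(\mathit{TS}).\,\Phi$.*
2. *Prover wins the game in which Refuter builds a run of $\mathit{TS}$ and Prover answers each transition with a letter of $\Gamma$. Prover wins a play if Refuter gets stuck or the resulting word lies in $\mathit{Win}$.*

*In particular, (1) is decidable for pushdown systems without silent steps.*

Prover will present a family of runs of $A_\Phi$ step by step. She needs a representation of bounded width that keeps marked runs and creates no bad ones.

### 6.2 Networks of Bounded Width

A network $S$ *lies over* $N$ if $\overline S\subseteq\overline N$. It *matches* a finite path of $N$ if it has a path with the same first and last layers and types. Paths with no edges are included. Put $w(0)=0$ and $w(n)=6n(1+w(n-1))$.

**Lemma 6.2.** *Let $N$ be a good network with at most $n$ types in each layer. Some good network of width at most $w(n)$ lies over $N$ and matches all its finite paths.*

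*Proof.* We use induction on $n$, for all forests at once. The case $n=0$ is trivial.

Partition the nodes of the forest into *blocks*, from the roots down. Each root opens a block. A child $u$ of a node in the block opened by $r$ joins that block if some vertex of $V_u$ is reachable from $V_r$. Otherwise $u$ opens a new block. Once a path of $N$ passes through the layer of an opening node, all its later nodes belong to that block. So every path meets at most two blocks.

In each block, apply Lemma 4.1(2) to the part of $N$ reachable from the opening layer. Let $F$ be the union of the resulting subnetworks. It is a good network of width at most $n$, with a vertex in every layer in which $N$ has one. It is also a forest, and each of its vertices has an ancestor in every earlier layer of the same block.

Define a network $N'$ over the forest $F$. Its layer at $(u,q)$ is a copy of the vertices of $V_u$ whose type is not $q$, and its edges are inherited from $N$. It is good and has at most $n-1$ types per layer. Let $S'$ be the network given by the induction hypothesis. Regard it as a network over the original forest by uniting the layers at $(u,q)$ for each $u$. The disjoint union $S_0$ of $F$ and $S'$ is good and has width at most $n(1+w(n-1))$.

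Let $S$ consist of six numbered copies of $S_0$, with additional edges. For each edge of $N$, add edges with its label, between all vertices with its source and target layers and types, from each copy to each later copy. Then $S$ lies over $N$. Every infinite path eventually stays in one copy, so $S$ is good.

Consider a path of $N$ within one block. Choose a vertex of $F$ in its last layer, and follow the ancestors of that vertex back to its first layer. If the two paths never have the same type in the same layer, the given path is a path of $N'$, and $S'$ matches it. Otherwise, $F$ matches the part from the first agreement to the last. The parts strictly before and after it, if present, are paths of $N'$, and $S'$ matches them.

Thus every finite path of $N$ splits into at most six parts that are matched in $S_0$ and joined by single edges of $N$. Using successive copies for successive parts matches it in $S$. ∎

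**Lemma 6.3.** *Let $N$ be a good network whose graph has $n$ states, $c$ even priorities, and some marked edges. There is a good network $S$ over $N$ of width at most $(2c+1)w(n)$ with the following property. Whenever $N$ has a path with infinitely many marked edges, $S$ has one through the same layers and with the same first type.*

*Proof.* Apply Lemma 6.2 to $N$ to obtain $S_*$. For each even priority $p$, apply it to $N$ with all edges of priority above $p$ removed, and take two copies $S_p^0,S_p^1$ of the result. Form the disjoint union of these networks. For each edge of $N$, add copies between all vertices with its layers and types:

* from $S_*$ to every $S_p^0$;
* from $S_p^0$ to $S_p^1$, if the edge is marked and has priority at most $p$;
* from $S_p^1$ to $S_p^0$, if the edge has priority $p$.

An infinite path either stays in one component eventually or alternates forever between some $S_p^0$ and $S_p^1$. In the second case its largest recurring priority is $p$. So $S$ is good.

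Take a path of $N$ with infinitely many marked edges. Its largest recurring priority $p$ is even. Choose edges $f_0,f_1,\dots$ in order along it such that all priorities after $f_0$ are at most $p$, the edges $f_1,f_3,\dots$ are marked, and $f_2,f_4,\dots$ have priority $p$. Match the part before $f_0$ in $S_*$, and match the parts between consecutive $f_i$ alternately in $S_p^0$ and $S_p^1$. Copies of the $f_i$ join these into the required path. ∎

### 6.3 Proof of Theorem 6.1

Let $A=A_\Phi$. By equation (1), condition 1 holds if and only if $\mathit{Traces}(\mathit{TS})\subseteq A[\beta]$ for some budget $\beta$.

Let $W$ be the width bound of Lemma 6.3 for $A$. Take the graph with $W$ copies of each state of $A$, and with a copy of each edge between all copies of its endpoints. Copies of initial states are initial. Let $\Gamma$ be its set of slices. The set $\mathit{Win}$ requires that

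* the edges of each slice read the current event,
* every infinite thread is good, and
* some thread has infinitely many marked edges.

Suppose $\mathit{Traces}(\mathit{TS})\subseteq A[\beta]$. Apply Lemma 6.3 to $N(A,\beta)$ and number the vertices in each layer of the resulting network. Prover wins by playing its edges along the events seen so far.

Conversely, fix a winning strategy. Consider the pairs of a finite play following it and a thread of the same length. They form a finitely branching forest with finitely many roots. The priority sequences of its infinite branches therefore form a closed set $\beta$. They are good, so $\beta$ is a budget. The last clause of $\mathit{Win}$ gives $\mathit{Traces}(\mathit{TS})\subseteq A[\beta]$.

For a pushdown system, the product with a deterministic parity automaton for $\mathit{Win}$ is a pushdown parity game. Its winner is computable [25]. ∎

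### 6.4 Strengthening Assumptions

A variant of the game treats the case where an assumption is strengthened first and the strengthening of the guarantee may depend on it.

**Theorem 6.4.** *Let $\Phi,\Psi$ be positive formulas with the same free variables $x$, and let $\varphi,\psi$ be $\omega$-regular. The following are equivalent and decidable.*

1. *For every safety relation $J\subseteq\varphi$ there is a safety relation $K\subseteq\psi$ such that $\forall x\,(\Phi(x,J)\to\Psi(x,K))$.*
2. *For every $k$ there is $\ell$ such that $\forall x\,(\Phi(x,\varphi^{\le k})\to\Psi(x,\psi^{\le\ell}))$.*

*Proof.* Let $A$ and $B$ be the automata given by equation (1) for $\Phi,\varphi$ and for $\Psi,\psi$. Condition 1 says that every $A[\beta]$ is contained in some $B[\beta']$. Condition 2 says the same with both budgets bounded.

Let Refuter build a run of $A$ while Prover plays slices for $B$ that read the current letter, as in Section 6.3. Prover wins if Refuter gets stuck or his run is not good. Otherwise she must keep all infinite threads good. If his run has infinitely many marked edges, she must also produce a thread that does. This finite $\omega$-regular game is decidable, and its winner has a finite-memory winning strategy [9].

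Suppose Prover wins. Given $\beta$, take the plays following her strategy in which Refuter's priority sequence lies in $\beta$. The priority sequences of their infinite threads form a budget $\beta'$ with $A[\beta]\subseteq B[\beta']$. It is $\omega$-regular if $\beta$ is. So both conditions hold.

Suppose Refuter wins. The priority sequences produced by his strategy form an $\omega$-regular, hence bounded, budget $\beta$. If $A[\beta]\subseteq B[\beta']$ held for some $\beta'$, Prover could defeat this strategy by applying Lemma 6.3 to $N(B,\beta')$. So both conditions fail. ∎

## 7 Deciding the Existence of Proofs

### 7.1 Coinductive Proofs with Prophecies

The derivative of a binary trace relation is $\Delta_{a,b}(K)=\{(x,y)\mid(ax,by)\in K\}$. A *HyCo proof* of $\forall^{\mathit{TS}_1}\exists^{\mathit{TS}_2}K$ amounts to a set $R$ of triples with two properties [15]:

* it contains the triple of the two initial states and $K$;
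* for every $(s_1,s_2,J)\in R$ and $s_1\overset a\rightsquigarrow s_1'$, there is $s_2\overset b\rightsquigarrow s_2'$ with $\Delta_{a,b}(J)\ne\emptyset$ and $(s_1',s_2',\Delta_{a,b}(J))\in R$.

Such proofs are sound when $K$ is a safety relation [15]. We allow prophecies in their most liberal form: $\mathit{TS}_1$ may be replaced by any LTS with the same traces. Blocks of like quantifiers can be handled by taking products of systems.

**Corollary 7.1.** *Let $\mathit{TS}_1,\mathit{TS}_2$ be finite LTSs without fairness, and let $\psi$ be given by a deterministic parity automaton. The following are equivalent, and deciding them is PSPACE-complete.*

1. *There is a HyCo proof of $\forall^{\mathit{TS}_1'}\exists^{\mathit{TS}_2}K$ for some safety relation $K\subseteq\psi$ and some LTS $\mathit{TS}_1'$ with the same traces as $\mathit{TS}_1$.*
2. *There is such a proof with $K=\psi^{\le k}$ for some $k$, with $\mathit{TS}_1'$ finite, and with finitely many triples.*

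*Proof.* Clearly (2) implies (1). By soundness and Theorem 3.1, condition (1) implies that $\forall^{\mathit{TS}_1}\exists^{\mathit{TS}_2}\psi^{\le k}$ holds for some $k$. We show that this implies (2). If $\mathit{TS}_1$ has no traces, take an LTS without transitions.

Otherwise, let the states of $\mathit{TS}_1'$ be the triples $(s_1,s_2,J)$ in which $J$ is an iterated derivative of $\psi^{\le k}$ that relates some trace from $s_1$ to some trace from $s_2$. There are finitely many, since $\psi^{\le k}$ is $\omega$-regular. The initial state consists of the two initial states and $\psi^{\le k}$. Add an $a$-transition from $(s_1,s_2,J)$ to each state $(s_1',s_2',\Delta_{a,b}(J))$ with $s_1\overset a\rightsquigarrow s_1'$ and $s_2\overset b\rightsquigarrow s_2'$.

Every trace of this LTS is a trace of $\mathit{TS}_1$. The converse holds because every trace of $\mathit{TS}_1$ has a witness. The triples $((s_1,s_2,J),s_2,J)$ form the required proof.

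For the upper bound, use as letters the $\rightsquigarrow$-transitions of $\mathit{TS}_1$ that lie on infinite runs. Form the product of $\mathit{TS}_1$, $\mathit{TS}_2$ and $\mathcal D$ as a finite-word automaton with all states final. By König's lemma, $\forall\exists\,\psi^{\le k}$ holds if and only if every finite path of these letters from the initial state of $\mathit{TS}_1$ has a product run of value at most $k$.

We therefore check two things. First, all these paths are accepted, which is a language inclusion test. Second, some $k$ bounds the least value of an accepting run on every accepted word. This is the limitedness problem for nested distance desert automata, with odd priorities as increments and even priorities as resets, and it is in PSPACE [19].

For hardness, take $\psi$ to be equality. The problem becomes trace inclusion for finite LTSs, which is PSPACE-hard. ∎

### 7.2 Refinement Mappings

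Abadi and Lamport [1] prove refinement by adding history variables and finitely nondeterministic prophecy variables to an implementation, and then mapping its states to those of a specification. They give sufficient conditions for this method to be complete. We decide exactly when the following stutter-free form of it succeeds.

In this subsection, systems have no silent steps. Let $\mathit{TS}$ be finitely branching, with fairness given by an $\omega$-regular set $F$ of event sequences. Let $\mathit{Spec}$ be a finite LTS with an $\omega$-regular set $F'$ of fair runs.

An *augmented refinement mapping* consists of a finitely branching LTS $\mathit{TS}'$ with the same traces as $\mathit{TS}$, and a map from its states to those of $\mathit{Spec}$. The map must preserve the initial state and labeled transitions. It must also send every run whose trace is in $F$ to a run in $F'$.

**Corollary 7.2.** *The existence of an augmented refinement mapping is decidable if $\mathit{TS}$ is finite or a pushdown system. If $\mathit{TS}$ is finite and a mapping exists, then $\mathit{TS}'$ can be chosen finite.*

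*Proof.* Let $\psi$ relate $\tau$ to $\rho$ if $\rho$ is a run of $\mathit{Spec}$ with trace $\tau$, and $\tau\in F$ implies $\rho\in F'$. We claim that a mapping exists if and only if $\psi$ has a safety strengthening for $\forall\tau\in\mathit{Traces}(\mathit{TS})\,\exists\rho\,X(\tau,\rho)$.

Given a mapping, pair the trace of each run of $\mathit{TS}'$ with the image of that run. By finite branching, these pairs form a closed set, and it is a strengthening.

Conversely, restrict a strengthening to $\tau\in\mathit{Traces}(\mathit{TS})$. It remains closed. Let $\mathit{TS}'$ be the tree of its finite prefixes, including the empty word, emitting the first component. Map each prefix to the state of $\mathit{Spec}$ in which it ends. This is an augmented refinement mapping.

Decidability follows from Theorems 3.1 and 6.1. If $\mathit{TS}$ is finite, use a strengthening $\psi^{\le k}$. The set of prefixes is then regular. Merging prefixes that have the same residual and the same image makes $\mathit{TS}'$ finite. ∎

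## 8 Related Work and Discussion

### 8.1 Verification of Hyperliveness

Coenen et al. [12] introduced game-based verification of $\forall\exists$ properties. For finite systems, $\omega$-regular prophecies make games complete, for one alternation [5] and for arbitrary prefixes [26]. In those constructions, the correctness of the prophecies becomes part of the winning condition, and it may involve liveness. They do not determine when a safety relation suffices.

Replacing liveness by bounds underlies finitary fairness [3], prompt temporal logic [21] and counting algorithms for liveness [10]. Theorem 3.1 shows that, for finite-state hyperproperties, bounds are as strong as arbitrary safety relations.

### 8.2 Cost Functions

On bounded budgets, our automata are hierarchical cost automata, and $\approx$ is the equivalence of regular cost functions [13]. Kuperberg and Vanden Boom [20] treat cost logics over infinite words. Adding an unrestricted bounding quantifier to monadic second-order logic makes it undecidable [7]. In contrast, Theorem 3.2 can be iterated and combined with negation, as long as no other safety variable is free in the scope of a safety quantifier.

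Several ingredients of our proofs are inherited. The ranks in Lemma 4.1 and its first selection follow Emerson and Jutla [17]. The second selection extends the optimal-run strategy of Colcombet and Löding [14] to ordinals. Playing sets of transitions comes from Bojańczyk's limitedness game [6]. Section 5 adapts Büchi's Ramsey argument [8]. Removing a path to reduce the width, as in Lemma 6.2, is familiar from graphs of bounded pathwidth [2]. The bounded analogue of Section 6.3 is history-determinization of cost automata on infinite words, which, to our knowledge, Colcombet obtained in unpublished work.

### 8.3 Topological Selections

A safety strengthening for $\forall\exists$ selects a nonempty compact set of witnesses for each trace, upper semicontinuously. Debs and Saint Raymond [16] study related selections for compact covering maps by means of games. Holtmann, Kaiser and Thomas [18] show that continuous single-valued selections of $\omega$-regular relations need only bounded lookahead. Niwiński, Parys and Skrzypczak [23] prove a collapse of a similar flavor for ordinal ranks of witnesses in the monadic theory of the tree.

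### 8.4 Limits

Positivity cannot be dropped. Let $\psi$ be the set of horizontally matching infinite rows of a given set of Wang tiles. With one negative occurrence of $X$, one can say that $X$ is nonempty and that every row in $X$ has a matching row in $X$ above it. A safety relation with this property yields a tiling of the quadrant. Conversely, the closure of the set of rows of a tiling has this property. The existence of a tiling is undecidable [4].

Positive formulas include the monadic theory of $\omega$-words, so Theorem 3.1 admits no elementary algorithm in general [22]. We have not determined the exact complexity for fixed prefixes beyond Corollary 7.1. Our proofs use classical reasoning and have not been mechanized.

## 9 Conclusion

For $\omega$-regular hyperproperties of fair finite systems, the reach of safety strengthening is decidable, and counter bounds attain it. This holds for every quantifier prefix. When one outermost universal system is infinite but finitely branching, nonregular safety relations can be necessary, and a parity game determines whether one exists.

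Two questions remain open. The first is whether safety quantifiers can be eliminated when their scopes interleave arbitrarily. Theorem 6.4 decides one case with two such quantifiers. The second is whether Theorem 3.1 extends from quantification over traces to quantification over trees, where the Ramsey argument of Section 5 is unavailable.
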